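\documentclass[oribibl]{llncs}
\usepackage{amsmath}

\begin{document}

\title{Ranking Ads under Logit Externalities:\\ A Short Proof of Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Hummel and McAfee gave a bisection algorithm for allocating ads when click
probabilities have a logit form with position effects. This paper gives a short,
self-contained proof of their theorem that any ranking the algorithm returns
maximizes welfare among all rankings. The proof checks that the output is sorted
by scores computed from its own welfare, and never refers to the unknown optimal
welfare. We also show that a tie can keep the algorithm from stopping, and that
the same check gives a rule that always stops in exact arithmetic. Finally, we
give brief proofs of their factor-two bound for greedy allocation with brand
effects and of a conditional form of their price comparison. The latter assumes
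strict inequalities and prices set by an adjacent exchange, and an example shows
that it can fail without the pricing assumption.
\end{abstract}

\section{Introduction}

Ads on a search page compete for the attention of one user. The usual model of a
position auction \cite{Edelman07,Varian07} leaves this competition out, and
welfare is then maximized by sorting the ads by bid times quality. Hummel and
McAfee \cite{HM} study a model in which each ad draws clicks away from the
others. In their tractable specification the right score for an ad includes a
charge for the attention it takes, and this charge depends on the welfare of the
whole page. They search for the charge by bisection and stop when both ends of
the search interval give the same ranking.

Why is that ranking optimal? This is Theorem~3 of \cite{HM}, which we take as the
main theorem because it solves the allocation problem in their model. The
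original proof revolves around the optimal welfare $S^*$. It shows that $S^*$ is
a fixed point of a decreasing function, follows $S^*$ through the iterations, and
appeals to the optimality of sorting at $S^*$, for which a separate theorem on
exchanging two ads prepares the ground.

We look instead at the welfare $w$ of the ranking that is returned. With the
denominator cleared, the algorithm's own tests place $w$ in the final interval.
The output is therefore sorted at $w$, and one inequality shows that no ranking
does better. This argument needs no characterization of $S^*$, no monotonicity of
a value function, no exchange theorem for welfare, and no induction over the
iterations. It covers arbitrary tie-breaking, positions of equal quality, and any
number of losing ads.

Whether a ranking is returned at all is a separate matter. The proof in \cite{HM}
asserts that the algorithm always stops. We prove that it stops when no two
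scores tie at $S^*$, give a three-ad instance on which it runs forever, and
repair the stopping rule. For completeness we also treat the two other results
highlighted in \cite{HM}, on prices and on greedy allocation. The price result
needs assumptions that its original statement omits, and we claim no new method
for either one.

The tools we use are classical. Replacing a ratio by a parametrized difference is
the method of Dinkelbach \cite{Dinkelbach67}, and the last line of our main proof
is the sufficiency half of his optimality criterion. Bisection for ratio problems
appears in Lawler \cite{Lawler76}, and Megiddo \cite{Megiddo79} narrows an
interval until the relevant comparisons are constant on it. The fact that sorting
maximizes a weighted sum is the rearrangement inequality \cite{HLP}. We prove
what we need of these directly.

The closest related work is on assortment optimization. Rusmevichientong, Shen,
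and Shmoys \cite{RSS10} express the optimal logit revenue as the largest
threshold that some assortment reaches, and enumerate the orders of the
corresponding scores. Abeliuk et al.\ \cite{Abeliuk14} extend this to position
effects by rearrangement. For general ad--position weights, Balseiro et al.\
\cite{Balseiro25} use linear programming, and Chen et al.\ \cite{Chen26} combine
Dinkelbach's iteration with matching. These papers analyze other algorithms, but
the threshold argument adapts to the present one and is the simplest alternative
proof we know. It characterizes $S^*$, shows that the search brackets $S^*$, and
transfers optimality to the output. Our saving over that route is smaller than
our saving over \cite{HM}: it consists of dropping the passage through $S^*$.

\section{Model of Externalities}\label{s:model}

A page has $s$ positions with qualities $n_1\ge\dots\ge n_s\ge0$, and we put
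$n_j=0$ for $j>s$. Ad $i\in\{1,\dots,m\}$ has quality $q_i\ge0$ and bid
$b_i\ge0$. A \emph{ranking} $x=(x_1,\dots,x_m)$ is an ordering of all the ads,
and those after place $s$ are not shown. In the specification of
\cite[Section~4]{HM}, the ad in position $j$ is clicked with probability
$\nu n_jq_{x_j}/D(x)$, where $\nu>0$ and $\lambda\ge0$ are constants and
\[
D(x)=1+\lambda\sum_{j=1}^m n_jq_{x_j}\ge1 .
\]
Up to the factor $\nu$, which affects no comparison, welfare is
\[
W(x)=\frac{1}{D(x)}\sum_{j=1}^m n_jb_{x_j}q_{x_j}.
\]
A ranking is \emph{optimal} if it maximizes $W$ over all rankings. To let the
auctioneer leave positions empty, add $s$ dummy ads of quality zero.

\section{Optimal Allocation}\label{s:main}

For a number $S$, the \emph{score} of ad $i$ at $S$ is $q_i(b_i-\lambda S)$. A
ranking is \emph{sorted at $S$} if these scores are non-increasing along it.
Write
\[
U(x,S)=\sum_{j=1}^m n_j\,q_{x_j}(b_{x_j}-\lambda S).
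\]
We use two facts about $U$. First, expanding the definitions gives
\begin{equation}\label{eq:sign}
U(x,S)-S=D(x)\,\bigl(W(x)-S\bigr),
\end{equation}
so $U(x,S)$ compares with $S$ exactly as $W(x)$ does. Second,
\begin{equation}\label{eq:sort}
U(y,S)\le U(x,S)\quad\text{for every ranking $y$, if $x$ is sorted at $S$.}
\end{equation}
Indeed, $y$ can be turned into $x$ by exchanging neighbors that $x$ orders the
other way. An exchange at places $j$ and $j+1$ adds to $U$ the product of
$n_j-n_{j+1}\ge0$ and a nonnegative difference of scores.

In this notation the algorithm of \cite{HM} is as follows. Ties in sorting may be
broken in any way.

\smallskip
(1) Take a ranking $x^0$ sorted at $0$ and set $S_L=W(x^0)$.

(2) Set $S_H=U(x^0,0)$.

(3) Compute a ranking sorted at $S_L$ and a ranking sorted at $S_H$.

(4) If the two coincide, return that ranking.

(5) Otherwise compute a ranking $z$ sorted at $\hat S=(S_L+S_H)/2$.

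(6) If $U(z,\hat S)<\hat S$, set $S_H=\hat S$. If not, set $S_L=\hat S$.

(7) Go back to step (3).

\begin{theorem}[Hummel and McAfee]\label{t:main}
In the model of Section~\ref{s:model}, any ranking returned by this algorithm is
optimal.
\end{theorem}

\begin{proof}
Let $x$ be the output, which is sorted at both final endpoints, and let $w=W(x)$.
We check that $S_L\le w\le S_H$. If an endpoint was set in step~(6), then
$U(x,\hat S)=U(z,\hat S)$ there by \eqref{eq:sort}, and \eqref{eq:sign} turns the
test in that step into the required inequality. If $S_H$ has its initial value,
then $w\le U(x,0)\le U(x^0,0)=S_H$. If $S_L$ has its initial value $W(x^0)$, then
$U(x,S_L)\ge U(x^0,S_L)=S_L$, so $w\ge S_L$.

Differences of scores are affine in $S$, so $x$, being sorted at $S_L$ and $S_H$,
is sorted at $w$. Every ranking $y$ therefore satisfies
\[
U(y,w)\le U(x,w)=w,
\]
which by \eqref{eq:sign} says that $W(y)\le w$. \qed
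\end{proof}

This is the whole proof of the main theorem. It does not depend on anything in
the remaining sections.

\section{Termination}

The last line above shows that any ranking sorted at its own welfare is optimal.
This suggests replacing step~(4) by a direct test:

\smallskip
(4$'$) If the ranking $x$ computed at $S_L$ is sorted at $W(x)$, return it.
\smallskip

\noindent By the proof of Theorem~\ref{t:main}, this test succeeds whenever the
original one does. The next result shows that the change matters when there are
ties.

\begin{theorem}\label{t:stop}
Consider the model of Section~\ref{s:model} with exact arithmetic, and let $S^*$
be the optimal welfare.

(a) With step (4$'$), the algorithm always stops and returns an optimal ranking.

(b) With step (4), it stops if no two ads have the same score at $S^*$.

(c) With step (4), there is an instance on which it never stops, however ties are
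broken.
\end{theorem}

\begin{proof}
Suppose a run of either version is infinite. The intervals $[S_L,S_H]$ shrink to
a point $T$, and some pair of rankings $x,x'$ is computed at $S_L,S_H$ infinitely
often. The endpoint checks in the proof of Theorem~\ref{t:main} use only that the
ranking is sorted at the endpoint concerned, so on these occasions $W(x)\ge S_L$
and $W(x')\le S_H$. Passing to the limit, both rankings are sorted at $T$ and
$W(x)\ge T\ge W(x')$. Now \eqref{eq:sign} and \eqref{eq:sort} give
\[
T\le U(x,T)\le U(x',T)\le T,
\]
so $W(x)=T$ and $x$ is sorted at its own welfare. Step~(4$'$) would have returned
$x$, which proves (a). It also follows that $T=S^*$. Under step~(4) we have
$x\ne x'$, and two different rankings can be sorted at $S^*$ only if two scores
tie there. This proves (b).

For (c), take $s=n_1=\lambda=1$ and three ads with $(q_i,b_iq_i)$ equal to
$(1,2)$, $(2,3)$, and $(7,4)$. Their scores are $2-S$, $3-2S$, and $4-7S$. The
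initial interval is $[\frac12,4]$, and step~(6) lowers $S_H$ exactly when
$\hat S>1$. The point $1$ lies one seventh of the way along the initial interval,
so no midpoint equals it. Thus $\frac12\le S_L<1<S_H$ throughout. Ad~2 has the
strictly highest score at $S_L$ and ad~1 has it at $S_H$, so the two rankings
never agree. \qed
\end{proof}

\section{Prices and Greedy Allocation}

We close with Theorems~1 and~6 of \cite{HM}, whose proofs are in the appendix.
The first concerns general click probabilities. Fix an allocation $x$, and write
$q_{(j)}$ and $b_{(j)}\ge0$ for the quality and bid in position $j$. Fix $k<s$
with $n_k>n_{k+1}$, and let $x'$ be $x$ with the ads in positions $k$ and $k+1$
exchanged.

Two models are compared, and they give the same click probabilities in positions
$k$ and $k+1$. In the first, the probability in any other position $j$ does not
depend on the qualities $a,a'$ shown in positions $k,k+1$. In the second it is a
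function $g_j(a,a')$. For $h>l$, axioms (A4) and (A5) of \cite{HM} give,
respectively,
\begin{gather}
g_j(h,l)\le g_j(l,l),\qquad g_j(l,h)\le g_j(l,l),\label{eq:a4}\\
|g_j(h,l)-g_j(l,l)|\ge|g_j(l,h)-g_j(l,l)|.\label{eq:a5}
\end{gather}

\begin{theorem}\label{t:price}
Assume \eqref{eq:a4} and \eqref{eq:a5}, and also the following.

(i) Inequality \eqref{eq:a5} is strict for some $j\notin\{k,k+1\}$ with
$b_{(j)}>0$.

(ii) The ad in position $k$ of $x$ has a strictly lower click probability in
$x'$.

(iii) In each model, its price per click is the bid at which $x$ and $x'$ have
equal welfare.

\noindent Then this price is higher in the second model if and only if
$q_{(k)}>q_{(k+1)}$.
\end{theorem}

This is narrower than the statement in \cite{HM}. The proof given there also uses
strict inequalities and derives the price from this one exchange, while (ii)
ensures that the indifference bid is a lower threshold. If the price is instead
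the lowest bid that holds position $k$ against all other allocations, the
conclusion can fail. The appendix gives an example.

In the model of brand effects, ad $i$ in position $j$ contributes $v(i,j)$ to
welfare regardless of the other ads. This value is $\beta_jb_iq_i$ for a brand ad
and $\eta_jb_iq_i$ otherwise, where $\beta_j$ and $\eta_j$ are nonnegative and
non-increasing in $j$. The greedy rule fills the positions from the top, each
time with the remaining ad of highest value in that position.

\begin{theorem}[Hummel and McAfee]\label{t:greedy}
In the model of brand effects, the greedy rule obtains at least half of the
optimal welfare, and no larger fraction can be guaranteed.
\end{theorem}

\section{Conclusions}

Under logit externalities, a ranking that is sorted at its own welfare is
optimal, and the stopping rule of Hummel and McAfee forces the output to have
this property. This proves their allocation theorem without locating the optimal
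welfare. Testing for the property directly also removes the ties that can keep
the original algorithm from stopping.

\section*{Appendix - Omitted Proofs}

\textbf{Proof of Theorem \ref{t:price}:} We condense the argument of \cite{HM}.
View the welfare of $x$ minus that of $x'$ as a function of the bid of the ad in
position $k$ of $x$. In the first model it is affine, with slope $\delta>0$ by
(ii). Passing to the second model subtracts the constant
\[
E=\sum_{j\notin\{k,k+1\}}b_{(j)}
\bigl(g_j(q_{(k+1)},q_{(k)})-g_j(q_{(k)},q_{(k+1)})\bigr),
\]
so by (iii) the price changes by $E/\delta$. For $h>l$, \eqref{eq:a4} and
\eqref{eq:a5} give $g_j(l,h)\ge g_j(h,l)$, strictly for the position in (i).
Hence $E$ has the sign of $q_{(k)}-q_{(k+1)}$. \qed

\bigskip
\noindent\textbf{An example without assumption (iii):} Take three positions with
$n=(1,\frac12,\frac14)$, three ads with $q=(1,1,\frac18)$ and $b=(100,20,152)$,
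and $k=1$. The first model has click probabilities $n_jq_{(j)}$. It selects the
order $(1,2,3)$, and the threshold bid for ad~1 to hold the top position is $20$.

The second model divides the probability in position~3 by $1+8q_{(1)}+q_{(2)}$.
It satisfies \eqref{eq:a4}, \eqref{eq:a5}, (i), and (ii). When ad~1 bids $c$, the
orders $(1,2,3)$, $(1,3,2)$, and $(3,1,2)$ have welfare
\[
c+10+\tfrac{19}{40},\qquad c+\tfrac{19}{2}+\tfrac{40}{73},\qquad
\tfrac c2+19+\tfrac53 .
\]
The first always exceeds the second. At $c=100$ every order without ad~1 on top
has welfare at most $75$, so this model also selects $(1,2,3)$. For $c\le20.3$,
however, the third value exceeds both others, and ad~1 loses the top position.
Its threshold bid is thus higher in the second model, although $q_{(1)}=q_{(2)}$.

\bigskip
\noindent\textbf{Proof of Theorem \ref{t:greedy}:} We use the standard argument
for greedy matching (see \cite{Avis83}). We show by induction on the number of
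positions that every assignment, even a partial one, is worth at most twice the
greedy one. This is trivial if there are no positions or no ads. Otherwise the
first greedy choice has value $g=\max_{i,j}v(i,j)$, since $v$ is non-increasing
in $j$. Delete the chosen ad and the top position. Any assignment loses at most
two pairs, worth at most $2g$ together, while the greedy assignment loses $g$ and
remains greedy for what is left. The bound follows.

For tightness we use the example of \cite{HM}. Let $\beta=(1,1)$ and
$\eta=(1,0)$, with one brand ad having $b_iq_i=1+\epsilon$ and one other ad
having $b_iq_i=1$. The greedy rule obtains $1+\epsilon$ and the opposite order
obtains $2+\epsilon$. The ratio tends to $\frac12$ as $\epsilon\downarrow0$. \qed

\end{document}
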